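\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}

\begin{document}
\title{Dobrushin Coefficients of Private Mechanisms with General Prior Sets and a Probability of Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the Dobrushin coefficient of a discrete Markov kernel whose pointwise maximal leakage (PML) exceeds $\varepsilon$ with probability at most $\delta$ under every prior in a convex set. The bound is $(e^\varepsilon-1+\kappa\delta)/(1+e^\varepsilon w)$, where $w$ is the width of the set and $\kappa$ is explicit. The theorem of Grosse, Saeidian, Oechtering and Skoglund is the special case in which $\delta=0$ and the set consists of all priors with minimum mass at least $c$. For those sets we obtain the exact largest coefficient for all $\varepsilon$ and $\delta$ if the input is binary or $c=0$, and for every alphabet and every $c$ if $\varepsilon\le\log(3/2)$ and $\delta$ is small. Unlike for $\delta=0$, no fixed number of outputs is optimal in general. For $\delta=0$ we obtain the exact value for every prior set and every $\varepsilon$.
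\end{abstract}

\section{Introduction}
A locally private system releases, in place of a secret $X$, the output $Y$ of a Markov kernel $K$. The usual requirement on $K$ is $\varepsilon$-\emph{local differential privacy} (LDP) \cite{duchi},
\[
K_{Y|X=x}(y)\le e^\varepsilon K_{Y|X=x'}(y)\qquad\text{for all }x,x',y.
\]
Such a kernel makes input distributions harder to tell apart. Its \emph{Dobrushin coefficient} $\eta_\TV(K)$ is the largest fraction of total variation distance that it can preserve. Upper bounds on this number give lower bounds on the risk of private testing and estimation.

LDP is the same as bounding \emph{pointwise maximal leakage} (PML) \cite{pml} by $\varepsilon$ under all priors \cite[Thm.~14]{issa}. Grosse et al.\ relax this to the priors in
\[
\cQ(c)\coloneqq\{P:\min_xP(x)\ge c\}.
\]
For $N$ input symbols, they prove \cite[Thm.~1]{source} that the relaxed guarantee implies
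\begin{equation}\label{eq:old}
\eta_\TV(K)\le\min\Big\{1,\frac{e^\varepsilon-1}{1+e^\varepsilon(1-Nc)}\Big\}.
\end{equation}
This bound is attained, so we seek to weaken its two hypotheses. The first is the shape of the prior set. Every $\cQ(c)$ contains the uniform distribution, whereas a confidence region around an estimated prior usually does not. The second is that \emph{every} outcome must have small leakage. The PML framework also offers a tail guarantee, which lets the leakage exceed $\varepsilon$ with probability $\delta$ \cite{pml}. The bound \eqref{eq:old} does not apply to it for any $\delta>0$.

The effect of $\delta$ differs from what approximate LDP suggests. Take $\varepsilon=\log2$, $\delta=1/10$ and
\[
K_1=\frac1{10}\begin{bmatrix}1&6&3&0\\0&3&6&1\end{bmatrix},\qquad
K_2=\frac1{15}\begin{bmatrix}3&8&4&0\\0&4&8&3\end{bmatrix}.
\]
The kernel $K_1$ is extremal for $(\varepsilon,\delta)$-LDP \cite{composition} and has coefficient $6/15$. But $K_2$, with coefficient $7/15$, also meets the tail guarantee under every prior, because a revealing outcome leaks more than $\log 2$ only if the revealed symbol has prior probability below $1/2$. We will see that the supremum is $8/15$, and that approaching it takes an unbounded number of outputs.

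\subsection{Contributions}
Theorem~\ref{thm:main} extends \eqref{eq:old} to convex prior sets and to all $\delta$. It identifies $1-Nc$ as the width of $\cQ(c)$. Theorem~\ref{thm:tight} gives matching constructions on $\cQ(c)$. They settle binary inputs and the case $c=0$ completely, and every $N$ and $c$ when $\varepsilon\le\log(3/2)$ and $\delta$ lies in an explicit interval. For all other parameters, they determine the gain from a small $\delta$ up to the factor $2(e-1)$. Theorem~\ref{thm:pure} solves the case $\delta=0$ for every prior set. Proofs not given in the main text are in the appendices.

\section{Preliminaries}
All alphabets are finite, and $N\coloneqq|\mathcal X|\ge2$. We describe a kernel by its \emph{columns} $k_y(x)\coloneqq K_{Y|X=x}(y)$, so that the output distribution under a prior $P$ is $(K\circ P)(y)=\ip{P}{k_y}\coloneqq\sum_xP(x)k_y(x)$. We write $\one_x$ for the point mass at $x$, $\one\{\cdot\}$ for an indicator, and $a_+\coloneqq\max\{a,0\}$. Logarithms are natural. Throughout,
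\[
\varepsilon>0,\qquad\delta\in[0,1],\qquad\lambda\coloneqq e^\varepsilon,\qquad\theta\coloneqq e^{-\varepsilon}.
\]

\subsection{$f$-Divergences and Contraction Coefficients}
For convex $f$ with $f(1)=0$, let $D_f(P\|Q)=\mathbb E_Q[f(dP/dQ)]$. The contraction coefficient $\eta_f(K)$ is the least $\eta$ such that $D_f(K\circ P\|K\circ Q)\le\eta D_f(P\|Q)$ for all $P,Q$. Total variation distance corresponds to $f(t)=|t-1|/2$, and \cite{dobrushin}
\begin{equation}\label{eq:dob}
\eta_\TV(K)=\max_{x\ne x'}\TV(K_{Y|X=x}\|K_{Y|X=x'}).
\end{equation}
Moreover, $\eta_f(K)\le\eta_\TV(K)$ for every $f$ \cite[Ch.~33]{pw}.

\subsection{Pointwise Maximal Leakage}
PML is the logarithm of the largest factor by which an outcome can raise an adversary's optimal expected gain, over all non-negative gain functions. For a prior $P$ with full support, it equals \cite{pml}
\[
\ell_{K\times P}(X\to y)=\log\frac{\max k_y}{\ip{P}{k_y}}.
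\]
We say that a column $k$ \emph{fails at} $P$ if $\ip Pk<\theta\max k$, and we put
\[
F_K(P)\coloneqq\sum_y\ip{P}{k_y}\,\one\{k_y\text{ fails at }P\}.
\]
For $P$ with full support, $F_K(P)$ is the probability that the leakage exceeds $\varepsilon$. The condition $F_K(P)\le\delta$ is then the $(\varepsilon,\delta)$-PML guarantee of \cite[Def.~5]{pml}. The function $F_K(P)$ is lower semicontinuous in $(K,P)$, so a guarantee on a set of priors extends to its closure. In particular, a guarantee on the simplex $\cQ(0)$ is the same as a guarantee for all priors with full support.

\subsection{Related Work}
Contraction under LDP was used for minimax bounds by Duchi et al.\ \cite{duchi}. Sharp coefficients were found by Kairouz et al.\ \cite{extremal} for total variation distance, and by Asoodeh and Zhang \cite{az} for relative entropy. A kernel satisfies $(\varepsilon,\delta)$-LDP if $K_{Y|X=x}(A)\le\lambda K_{Y|X=x'}(A)+\delta$ for all $x,x'$ and all events $A$. Adding the inequalities for $(x,x',A)$ and $(x',x,A^c)$ gives the known bound (cf.\ \cite{composition})
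\begin{equation}\label{eq:aldp}
\eta_\TV(K)\le\frac{\lambda-1+2\delta}{\lambda+1}.
\end{equation}
Further contraction results for this additive relaxation are given in \cite{aac,ngh}.

The closest works are \cite{source} and its extended version \cite{journal}. The latter proves \eqref{eq:old} on general alphabets and treats the hockey-stick divergence, again for an almost-sure guarantee under a uniform lower bound on the prior. PML for general sets of priors was introduced in \cite{empirical}, together with an optimal binary mechanism for $\ell_1$-balls. We use two ideas from \cite{source}. One is to add the constraints from two opposite priors, which underlies \eqref{eq:sum} below. The other is to merge the outputs into two, which we use in Theorem~\ref{thm:pure}. Merging is not available for $\delta>0$, since the tail guarantee is not closed under post-processing \cite{pml,envelope}.

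\section{Dobrushin Coefficients with Tail Bounds on PML}
\begin{definition}
A \emph{prior set} is a compact convex set $\cP$ of distributions on $\mathcal X$, at least one of which has full support. Let $\cM(\varepsilon,\delta,\cP)$ be the set of kernels, with any finite output alphabet, such that $F_K(P)\le\delta$ for all $P\in\cP$. Define
\[
\eta_\TV(\varepsilon,\delta,\cP)\coloneqq\sup_{K\in\cM(\varepsilon,\delta,\cP)}\eta_\TV(K).
\]
\end{definition}

Let $\mathcal G$ be the set of functions $g$ on $\mathcal X$ with $\min g=0$ and $\max g=1$. The \emph{width} and the \emph{minimum mass} of $\cP$ are
\[
w\coloneqq\min_{g\in\mathcal G}\max_{P,Q\in\cP}\ip{P-Q}{g},\qquad c\coloneqq\min_{P\in\cP}\min_xP(x).
\]
We abbreviate
\[
b\coloneqq c+w,\qquad\sigma\coloneqq2c+w.
\]
For $\cQ(c)$ we have $w=1-Nc$, $b=1-(N-1)c$ and $\sigma=1-(N-2)c$. The width enters through the following form of a standard fact about chords of convex sets.

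\begin{lemma}\label{lem:segment}
We have $\sigma\le1$. For any $x\ne x'$ there is a vector $\mu\ge0$ of total mass $1-\sigma$ such that
\[
P_q\coloneqq(\sigma-q)\one_x+q\one_{x'}+\mu\in\cP\qquad\text{for all }q\in[c,b].
\]
\end{lemma}

Note that $P_c-P_b=w(\one_x-\one_{x'})$. So if $w>0$, restricting the input distributions to $\cP$, as is done in \cite{source}, leaves the Dobrushin coefficient unchanged by \eqref{eq:dob}. If $\lambda c>1$, no column ever fails and the coefficient can be one. Our main result covers the nontrivial range.

\begin{theorem}\label{thm:main}
Let $\cP$ be a prior set with $\sigma>0$ and $\lambda c\le1$. Then
\[
\eta_\TV(\varepsilon,\delta,\cP)\le\min\Big\{1,\frac{\lambda-1+\kappa\delta}{1+\lambda w}\Big\},
\]
where $\kappa$ is defined as follows.
\begin{itemize}
\item[(A)] If $\lambda b\le1$, then $\kappa=2(1-\lambda c)/\sigma$.
\item[(B)] If $\lambda b>1$, $\lambda\le2$, and either $\sigma=1$ or $(\lambda\sigma-1)(\lambda b)^\lambda\le1$, then
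\[
\kappa=\frac2\sigma\big(1+(\lambda b)^\lambda\big)-2\lambda.
\]
\item[(C)] If $\lambda>2$ and $\sigma=1$, then
\[
\kappa=2(\lambda-1)\Big[\Big(\frac{\lambda b}{\lambda-1}\Big)^{\lambda}-1\Big].
\]
\item[(D)] Otherwise,
\[
\kappa=2\max\{\lambda,2/\sigma\}\exp\big(\min\{\lambda b-1,1-\lambda c\}\big)-2\lambda.
\]
\end{itemize}
\end{theorem}

Setting $\delta=0$ and $\cP=\cQ(c)$ gives \eqref{eq:old}. Since $\frac12(\frac32)^{3/2}<1$, only cases (A) and (B) occur when $\varepsilon\le\log(3/2)$.

We prove the theorem in two steps. First, we compare the behavior of an arbitrary column along the segment $(P_q)$ with a one-parameter family of affine functions. Put $t_0\coloneqq\sigma-\theta\le b$ and $t_1\coloneqq\max\{\theta,1-\theta\}$, and define
\[
R_t(q)\coloneqq\theta-d(t)(q-t),\qquad
d(t)\coloneqq\begin{cases}1,&t\le1-\theta,\\(1-\theta)/t,&t>1-\theta.\end{cases}
\]
Since $t_0\le1-\theta$, we have $R_{t_0}(q)=\sigma-q$.

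\begin{lemma}\label{lem:column}
Let $k$ be a column with $u\coloneqq k(x)\ge k(x')$ and $\ip{P_b}k<\theta u$. Then there is $t\in[t_0,b)$ such that
\begin{align}
\theta u-\ip{P_b}k&\le u\big(\theta-R_t(b)\big),\label{eq:dom1}\\
uR_t(q)\one\{q>t\}&\le\ip{P_q}k\,\one\{k\text{ fails at }P_q\}\qquad\text{for all }q\in[c,b].\label{eq:dom2}
\end{align}
\end{lemma}

Second, we weight the priors on the segment, in the manner of linear programming duality.

\begin{lemma}\label{lem:measure}
There is a non-negative measure $m$ on $[c,b]$ of total mass $\theta\kappa$, invariant under $q\mapsto\sigma-q$, such that
\begin{equation}\label{eq:cert}
\int_{q>t}R_t(q)\,m(dq)\ge\theta-R_t(b)\qquad\text{for all }t\in[t_0,b].
\end{equation}
In cases (B) and (C), equality holds at $t_0$ and on $[t_1,b]$, and $m$ has a density that is positive on $(t_1,b)$. In case (C), this density vanishes on $(\sigma-t_1,t_1)$.
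\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $K\in\cM(\varepsilon,\delta,\cP)$ and $x\ne x'$. Let $u_y=k_y(x)$, $v_y=k_y(x')$ and $A=\{y:u_y\ge v_y\}$. The distance between the two rows is $\eta=\sum_{y\in A}(u_y-v_y)$. We have
\[
\sum_{y\in A}u_y+\sum_{y\notin A}v_y=1+\eta,\qquad
\sum_{y\in A}\ip{P_b}{k_y}+\sum_{y\notin A}\ip{P_c}{k_y}=1-w\eta,
\]
and therefore
\begin{equation}\label{eq:sum}
(1+\lambda w)\eta-(\lambda-1)=\sum_{y\in A}\big(u_y-\lambda\ip{P_b}{k_y}\big)+\sum_{y\notin A}\big(v_y-\lambda\ip{P_c}{k_y}\big).
\end{equation}
Consider an outcome $y$ whose summand is positive. If $y\in A$, take $t_y$ from Lemma~\ref{lem:column} and set
\[
\varphi_y(q)=u_yR_{t_y}(q)\one\{q>t_y\}.
\]
If $y\notin A$, apply the lemma with $x$ and $x'$ exchanged, which replaces $q$ by $\sigma-q$, and set
\[
\varphi_y(q)=v_yR_{t_y}(\sigma-q)\one\{\sigma-q>t_y\}.
\]
For all other outcomes set $\varphi_y=0$. By \eqref{eq:dom1}, \eqref{eq:cert} and the symmetry of $m$, each summand in \eqref{eq:sum} is at most $\lambda\int\varphi_y\,dm$. By \eqref{eq:dom2}, $\sum_y\varphi_y(q)\le F_K(P_q)\le\delta$. Hence the right side of \eqref{eq:sum} is at most $\kappa\delta$, and \eqref{eq:dob} completes the proof.
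\end{proof}

We next show how far the bound is achievable. For $\cP=\cQ(c)$, write
\[
\Xi(\delta,c)\coloneqq\frac{\lambda-1+\kappa\delta}{1+\lambda(1-Nc)},
\]
where $\kappa$ is evaluated for $\cQ(c)$.

\begin{theorem}\label{thm:tight}
Let $0\le c\le1/N$ and $\lambda c\le1$.
\begin{enumerate}
\item Suppose that
\begin{equation}\label{eq:small}
(\kappa+2\lambda)\delta\le\min\{\Xi(0,c),\,1-\Xi(\delta,c)\}.
\end{equation}
In cases (A), (B) and (C), $\eta_\TV(\varepsilon,\delta,\cQ(c))=\Xi(\delta,c)$. In case (D),
\[
\Xi\Big(\frac{\delta}{2(e-1)},c\Big)\le\eta_\TV(\varepsilon,\delta,\cQ(c))\le\Xi(\delta,c).
\]
\item If $N=2$, then for every $\delta\in[0,1]$,
\[
\eta_\TV(\varepsilon,\delta,\cQ(c))=\min\Big\{1,\inf_{c\le c'\le\min\{1/2,\theta\}}\Xi(\delta,c')\Big\}.
\]
\item The value $\eta_\TV(\varepsilon,\delta,\cQ(0))$ does not depend on $N$, and so is given by part 2. It equals $\Xi(\delta,0)$ if $(\kappa+2\lambda+2)\delta\le2$.
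\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:small} holds for all sufficiently small $\delta$ whenever $\lambda Nc<2$, which is the whole range in which \eqref{eq:old} is below one. For instance, if $N=10$, $c=0.01$ and $\lambda=3/2$, the exact value is approximately $0.213+1.124\,\delta$ for all $\delta\le0.037$. For $N\ge3$ and $c>0$, we do not determine the exact value in case (D) or beyond \eqref{eq:small}. For other prior sets and $\delta>0$, we claim only the upper bound.
\end{remark}

\begin{remark}\label{rem:infinite}
In cases (B) and (C) with $\delta>0$ and $\lambda c<1$, no kernel in $\cM(\varepsilon,\delta,\cP)$ attains $(\lambda-1+\kappa\delta)/(1+\lambda w)$. Equality would force $\sum_y\varphi_y=\delta$ almost everywhere on the nonempty interval $(t_1,b)$. There $\sigma-q<t_0$, so only outcomes in $A$ contribute. Between consecutive thresholds $t_y$, their sum is zero or strictly decreasing, a contradiction. For a fixed output alphabet the feasible kernels form a compact set. Hence, when Theorem~\ref{thm:tight}(1) applies in these cases, no fixed number of outputs suffices to approach the supremum. For $\delta=0$, two outputs suffice \cite[Lem.~3]{source}.
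\end{remark}

\begin{example}[All priors]\label{ex:all}
For any $N$ and $\delta\le2/(\kappa+2\lambda+2)$,
\[
\eta_\TV(\varepsilon,\delta,\cQ(0))=\frac{\lambda-1+\kappa\delta}{\lambda+1},\qquad
\kappa=\begin{cases}2(\lambda^\lambda-\lambda+1),&\lambda\le2,\\[2pt]2(\lambda-1)\big[(1-\theta)^{-\lambda}-1\big],&\lambda\ge2.\end{cases}
\]
For $\lambda=2$ this is $1/3+2\delta$ on $\delta\le1/6$, as announced in the introduction. As $\varepsilon\to\infty$, we have $\kappa\sim2(e-1)e^\varepsilon$, compared with the constant $2$ in \eqref{eq:aldp}.
\end{example}

For $\delta=0$ we can treat every prior set exactly. Let $L(g)\coloneqq\min_{P\in\cP}\ip Pg$.

\begin{theorem}\label{thm:pure}
For every prior set $\cP$ and every $\varepsilon>0$,
\[
\eta_\TV(\varepsilon,0,\cP)=\frac{\lambda-1}{\lambda-1+\Gamma},\qquad
\Gamma\coloneqq\min_{g\in\mathcal G}\Big[\big(1-\lambda L(g)\big)_++\big(1-\lambda L(1-g)\big)_+\Big].
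\]
A kernel with two outputs attains this value. If $\lambda(1-b)\le1$, the value is $(\lambda-1)/(1+\lambda w)$.
\end{theorem}

\begin{proof}
Priors with full support are dense in $\cP$. So $K\in\cM(\varepsilon,0,\cP)$ if and only if each column satisfies $\max k\le\lambda L(k)$. This inequality is preserved when columns are added.

Suppose $\eta\coloneqq\eta_\TV(K)>0$, and let $k$ be the sum of the columns in an event attaining \eqref{eq:dob}. Then $k=a+\eta g$ and $1-k=a'+\eta(1-g)$ for some $g\in\mathcal G$ and $a,a'\ge0$ with $a+a'+\eta=1$. The inequalities for $k$ and $1-k$ are equivalent to
\begin{equation}\label{eq:two}
(\lambda-1)a\ge\eta\big(1-\lambda L(g)\big),\qquad(\lambda-1)a'\ge\eta\big(1-\lambda L(1-g)\big).
\end{equation}
As $a,a'\ge0$, we get $(\lambda-1)(1-\eta)\ge\eta\Gamma$, which is the upper bound. Conversely, take a minimizer $g$, and choose $(a,a',\eta)$ with sum one and proportional to
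\[
\big((1-\lambda L(g))_+,\ (1-\lambda L(1-g))_+,\ \lambda-1\big).
\]
Then \eqref{eq:two} holds, so the kernel with columns $a+\eta g$ and $a'+\eta(1-g)$ is feasible and attains the bound.

Finally, $L(g)+L(1-g)\le1-w$ on $\mathcal G$, so
\begin{equation}\label{eq:Gamma}
\Gamma\ge\big(2-\lambda(1-w)\big)_+.
\end{equation}
If $g$ attains the width, then $L(g)$ and $L(1-g)$ have sum $1-w$. Each is at least $c$, so each is at most $1-b$. When $\lambda(1-b)\le1$, this gives $\Gamma=2-\lambda(1-w)$.
\end{proof}

Once two symbols with $g(x)=1$ and $g(x')=0$ are fixed, the minimization defining $\Gamma$ is convex. It is a linear program if $\cP$ is a polytope.

\begin{example}[Estimated priors]
Let $N\ge3$ and $\cP=\{P:\|P-\hat P\|_1\le r\}$ with $r<2\min_x\hat P(x)$, as in \cite{empirical}. Then $L(g)=\ip{\hat P}g-r/2$ on $\mathcal G$, and $w=r$. The two least likely symbols each have mass at most $1/2$. Setting $g$ to $1$ and $0$ on them, and to a suitable constant elsewhere, gives $\ip{\hat P}g=1/2$. Thus \eqref{eq:Gamma} is an equality, and for every $\varepsilon$,
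\[
\eta_\TV(\varepsilon,0,\cP)=\min\Big\{1,\frac{e^\varepsilon-1}{1+e^\varepsilon r}\Big\}.
\]
The value does not depend on $\hat P$. If the ball misses the uniform distribution, it contains none of the sets to which \eqref{eq:old} applies.
\end{example}

\section{Extension to $f$-Divergences and Approximate LDP}
Since $\eta_f\le\eta_\TV$, Theorem~\ref{thm:main} yields a strong data processing inequality for every $f$-divergence.

\begin{corollary}\label{cor:f}
In the setting of Theorem~\ref{thm:main}, every $K\in\cM(\varepsilon,\delta,\cP)$ satisfies, for all distributions $P,Q$ on $\mathcal X$,
\[
D_f(K\circ P\|K\circ Q)\le\frac{\lambda-1+\kappa\delta}{1+\lambda w}\,D_f(P\|Q).
\]
\end{corollary}

The same method converts the tail guarantee into approximate LDP at the same $\varepsilon$. A conversion of this kind for a different Bayesian guarantee appears in \cite{ks}.

\begin{corollary}[Approximate LDP]
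Every $K\in\cM(\varepsilon,\delta,\cQ(0))$ satisfies $(\varepsilon,\gamma\delta)$-LDP with $\gamma=(\lambda-1)[(1-\theta)^{-\lambda}-1]$. For each $\varepsilon\ge\log2$, no smaller constant works for all $\delta$.
\end{corollary}

\begin{proof}
Here $b=\sigma=1$, $t_0=1-\theta$ and $P_b=\one_{x'}$. The measure with density $(\lambda-1)q^{-\lambda-1}$ on $[t_0,1]$ has mass $\theta\gamma$, and it satisfies \eqref{eq:cert} by \eqref{eq:identity} in Appendix~\ref{app:measure}. Apply Lemma~\ref{lem:column} to each column with $k_y(x)>\lambda k_y(x')$, integrate, and sum. This gives $\sum_y(k_y(x)-\lambda k_y(x'))_+\le\gamma\delta$. For $\lambda\ge2$ we have $\kappa=2\gamma$, so a smaller constant would contradict Example~\ref{ex:all} through \eqref{eq:aldp}.
\end{proof}

\begin{example}[Private testing]
Suppose that $n$ i.i.d.\ samples from $P$ or $Q$ are released through $K\in\cM(\varepsilon,\delta,\cP)$. A test with both error probabilities at most $1/4$ requires the two output laws to be at total variation distance at least $1/2$. This distance is subadditive over products, so Corollary~\ref{cor:f} gives
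\[
n\ge\frac{1+\lambda w}{2(\lambda-1+\kappa\delta)\,\TV(P\|Q)}.
\]
\end{example}

\appendices

\section{Proof of Lemma~\ref{lem:segment}}
Suppose that $w(\one_x-\one_{x'})$ lies outside the compact convex set $\cP-\cP$. Strict separation gives a function $g$ with
\[
w\big(g(x)-g(x')\big)>\max_{P,Q\in\cP}\ip{P-Q}g.
\]
This $g$ is not constant, so after shifting and scaling we may assume $g\in\mathcal G$. The left side is then at most $w$ and the right side is at least $w$, a contradiction.

Hence $P-Q=w(\one_x-\one_{x'})$ for some $P,Q\in\cP$. We have $Q(x)\ge c$ and $Q(x')=P(x')+w\ge b$. So $\mu\coloneqq Q-c\one_x-b\one_{x'}$ is non-negative and has mass $1-\sigma$. With this choice $P_b=Q$ and $P_c=P$, and convexity gives the claim. \qed

\section{Proof of Lemma~\ref{lem:column}}
The hypothesis forces $u>0$, so we scale $k$ to have $u=1$. Put $D=1-k(x')\in[0,1]$ and $s=1-\sigma$. Write $\ip\mu k=sz$ with $0\le z\le\max k$. Then $\ip{P_q}k=\sigma-Dq+sz$. Define
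\[
R(q)\coloneqq\sigma-Dq+s\min\{z,1\}\le\ip{P_q}k.
\]
We claim that $k$ fails at $P_q$ whenever $R(q)<\theta$. This is clear if $z\le1$. If $z>1$, then $s\le\ip{P_b}k<\theta$, and so
\[
\ip{P_q}k=R(q)+s(z-1)<\theta z\le\theta\max k.
\]

Note that $R(0)\le1$, $R(b)<\theta$, and $R(q)\ge\sigma-q$ for $q\ge0$. We choose $t\in[t_0,b)$ and $\tau=\max\{t,c\}$ with $R(\tau)=R_t(\tau)$, as follows.
\begin{itemize}
\item If $R(c)\ge\theta$, let $t=\tau\in[c,b)$ solve $R(t)=\theta$. Then $\theta\ge\sigma-t$, so $t\ge t_0$.
\item If $R(c)<\theta$, then $R_{t_0}(c)=\sigma-c\le R(c)<\theta=R_c(c)$, and in particular $t_0<c$. By continuity, $R_t(c)=R(c)$ for some $t\in[t_0,c)$. Here $\tau=c$.
\end{itemize}
In both cases, $R(q)<\theta$ for every $q\in[c,b]$ with $q>t$.

Next, $D\le d(t)$. This is immediate if $d(t)=1$. Otherwise $\tau\ge t>0$ and $R_t(0)=1\ge R(0)$, and the inequality follows because the two affine functions agree at $\tau$. Consequently $R_t\le R$ on $[\tau,b]$. At $q=b$ this gives \eqref{eq:dom1}, and together with the claim it gives \eqref{eq:dom2}. \qed

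\section{Proof of Lemma~\ref{lem:measure}}\label{app:measure}
Let $\psi_1(t)=t+\theta$, $\psi_2(t)=t/(1-\theta)$ and $\psi=\max\{\psi_1,\psi_2\}$. The maximum is $\psi_1$ for $t\le1-\theta$ and $\psi_2$ for $t\ge1-\theta$. In particular $\psi(t_0)=\sigma$. Since $R_t(q)=d(t)(\psi(t)-q)$, inequality \eqref{eq:cert} says that
\[
S(t)\coloneqq\int_{q>t}\big(\psi(t)-q\big)\,m(dq)-(b-t)\ge0.
\]
Define $S_1$ and $S_2$ in the same way from $\psi_1$ and $\psi_2$, so that $S=\max\{S_1,S_2\}$.

\emph{Case (A).} Here $b\le\theta$ and $t_0\le c$. Let $m$ be uniform on $[c,b]$ with mass $\theta\kappa=2(\theta-c)/\sigma$. If $w=0$, this is a point mass. For $t_0\le t<c$,
\[
S(t)=\theta\kappa\big(\psi(t)-\sigma/2\big)-(b-t)\ge\theta\kappa\sigma/2-(b-t_0)=0.
\]
For $c\le t<b$, the density of $m$ is at least $2/\sigma$. The average of $\psi(t)-q$ over $(t,b]$ is at least $\theta-w/2\ge\sigma/2$. Thus $S(t)\ge0$. Also $S(b)=0$.

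In the other cases $b>\theta$. Define
\[
\rho_1(q)=\lambda e^{\lambda(b-q)},\qquad\rho_2(q)=(\lambda-1)b^\lambda q^{-\lambda-1}.
\]
Their integrals over $[t,b]$ are
\[
h_1(t)=e^{\lambda(b-t)}-1,\qquad h_2(t)=(1-\theta)\big((b/t)^\lambda-1\big).
\]
Direct integration shows that, for $i=1,2$, $0<t\le b$ and real $a$,
\begin{equation}\label{eq:identity}
\int_t^b(a-q)\rho_i(q)\,dq=b-t+\big(a-\psi_i(t)\big)h_i(t).
\end{equation}
We take $i=2$ in cases (B) and (C), and $i=1$ in case (D).

\emph{Cases (B)--(D) with $\sigma\ge2\theta$.} Here $t_0\ge\sigma/2$. Let $m$ be the sum of the measure with density $\rho_i$ on $[t_0,b]$ and its reflection. By \eqref{eq:identity}, $S\ge S_i=0$ on $[t_0,b]$. The mass is $2h_i(t_0)=\theta\kappa$. (Case (B) occurs here only for $\lambda=2$ and $\sigma=1$, where the formulas in (B) and (C) agree.) In cases (B) and (C) we have $t_0=t_1=1-\theta$, so $S=S_2=0$ on $[t_0,b]$.

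\emph{Cases (B) and (D) with $\sigma<2\theta$.} Now $c<t_0<\theta<b$. Give $m$ the density $\rho_i$ on $[\theta,b]$, the reflected density on $[c,t_0]$, and on $(t_0,\theta)$ the constant density
\[
\rho_0\coloneqq\frac2\sigma\Big[1+\frac{(\psi_i(\theta)-\sigma)h_i(\theta)}{2\theta-\sigma}\Big].
\]
This is positive, because $\psi_1(\theta)=2\theta>\sigma$, and $\psi_2(\theta)\ge1$ in case (B). The total mass is
\[
\rho_0(2\theta-\sigma)+2h_i(\theta)=\frac2\sigma\big[2\theta-\sigma+\psi_i(\theta)h_i(\theta)\big]=\theta\kappa.
\]
By \eqref{eq:identity}, $S_i=0$ on $[\theta,b]$, and
\[
S(t_0)=S_1(t_0)=\rho_0(2\theta-\sigma)\frac\sigma2+\big(\sigma-\psi_i(\theta)\big)h_i(\theta)-(2\theta-\sigma)=0.
\]
On $(t_0,\theta)$ we have $S_j''=(1-2\psi_j')\rho_0<0$ for $j=1,2$, so both functions are concave there. In case (D), $S_1$ vanishes at $t_0$ and at $\theta$. Hence $S\ge S_1\ge0$ between them.

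In case (B), $t_0\le1-\theta\le\theta=t_1$, so $S=S_2=0$ on $[\theta,b]$. The function $S$ is concave on each of $[t_0,1-\theta]$ and $[1-\theta,\theta]$. It remains to check the point $1-\theta$, where $\psi=1$. With $E=(\lambda b)^\lambda$, equation \eqref{eq:identity} gives
\[
S(1-\theta)=(2\theta-1)\Big(\frac{\rho_0}2-E\Big)=\frac{(2\theta-1)(1-\sigma)\big(\theta-(\sigma-\theta)E\big)}{\sigma(2\theta-\sigma)}.
\]
This is non-negative by the conditions defining case (B). \qed

\section{Proof of Theorem~\ref{thm:tight}}
The upper bounds in parts 1 and 2 follow from Theorem~\ref{thm:main} and the inclusion $\cQ(c')\subseteq\cQ(c)$ for $c'\ge c$. For the lower bounds, we first build columns that use up the failure probability, and then complete them to a kernel.

Fix $x\ne x'$. A triple $(u,v,z)$ denotes the column with entry $u$ at $x$, $v$ at $x'$, and $z$ elsewhere. Its \emph{mirror} is $(v,u,z)$. The prior $P_q$ puts mass $\sigma-q$ on $x$, $q$ on $x'$, and $c$ on every other symbol. The \emph{excess} of $k=(u,v,z)$ is the linear function $u-\lambda\ip{P_b}k$.

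\emph{Step 1: Columns that may fail.} As in the extremal mechanism of \cite{composition}, we begin with a revealing column:
\[
k_0=(1,0,0),\qquad a_0=\frac{\delta}{\min\{\sigma,2\theta\}}.
\]
In cases (A) and (D), and in case (C) with $c=\theta$, we use only this column and set $n=0$. Otherwise $t_1<b$, and we choose a grid $t_1<\dots<t_{n+1}=b$ with mesh $\Delta$. For $1\le j\le n$, put $k_j=(1,1-d(t_j),1)$. Define
\[
\beta(q)=a_0(\sigma-q)+\sum_{1\le j\le n:\ t_j<q}a_jR_{t_j}(q),\qquad a_j=\lambda\big(\delta-\beta(t_j)\big)\quad(1\le j\le n).
\]
This is a recursion, since $\beta(t_j)$ involves only $a_0,\dots,a_{j-1}$. If $n\ge1$, then $\sigma-t_1\le\min\{\sigma,\theta\}$, so $\beta(t_1)\le\delta$. At each $t_j$ with $1\le j\le n$, the right limit of $\beta$ is $\delta$, and $\beta$ is nonincreasing on $(t_j,t_{j+1}]$. By induction, all $a_j$ are non-negative. Write
\[
(U,V,Z)=\sum_{j=0}^na_jk_j,\qquad\text{so that }0\le V\le Z\le U.
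\]
The slopes of $\beta$ have absolute value at most $U$. So for $n\ge1$,
\begin{equation}\label{eq:beta}
\delta-U\Delta\le\beta(q)\le\delta\qquad\text{on }(t_1,b].
\end{equation}

Let $F(P)$ be the total failure probability at $P$ of the columns $a_jk_j$ and their mirrors. We check that $F\le\delta$ on all of $\cQ(c)$. Let $p=P(x)$ and $q=P(x')$, so that $p+q\le\sigma$. The two revealing columns contribute
\[
a_0\big(p\one\{p<\theta\}+q\one\{q<\theta\}\big)\le\delta.
\]
For $j\ge1$ we have $\ip P{k_j}=1-d(t_j)q=R_{t_j}(q)$, so $k_j$ fails exactly when $q>t_j$. Thus $F(P)\le\delta$ if $n=0$ or if $p,q\le t_1$. Otherwise, by symmetry, we may assume $q>t_1$. Then $q>\theta$ and $p<1/2\le t_1$, so no mirror fails, and $F(P)\le\beta(q)\le\delta$.

\emph{Step 2: Their excess.} Let $T=U-\lambda\beta(b)$ be the excess of $(U,V,Z)$. If $n\ge1$, the equality cases of Lemma~\ref{lem:measure} and the symmetry of $m$ give
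\[
2T=2\lambda\sum_{j=0}^na_j\big(\theta-R_{t_j}(b)\big)=\lambda\int F(P_q)\,m(dq).
\]
For $q>t_1$ we have $F(P_q)=F(P_{\sigma-q})=\beta(q)$. On $(\sigma-t_1,t_1)$, we have $F(P_q)=a_0\sigma=\delta$ in case (B), while $m$ vanishes in case (C). By \eqref{eq:beta},
\begin{equation}\label{eq:T}
\kappa(\delta-U\Delta)\le2T\le\kappa\delta.
\end{equation}

If $n=0$, then $2T=\kappa_0\delta$, where $\kappa_0=\max\{\lambda,2/\sigma\}\,\xi$ and $\xi=1-\lambda c\in[0,1]$. In case (A), and in case (C) with $c=\theta$, we have $\kappa_0=\kappa$. So \eqref{eq:T} holds there as well. In case (D), put $\zeta=\min\{\lambda b-1,\xi\}\in[0,\xi]$. Then
\[
\kappa=\max\{\lambda,2/\sigma\}\big(2e^\zeta-2-\zeta+\xi\big),
\]
and $\zeta\le e^\zeta-1\le(e-1)\zeta$ gives $\kappa_0\le\kappa\le2(e-1)\kappa_0$.

In every case $0\le2T\le\kappa\delta$ and $\beta(b)\le\delta$. Therefore
\begin{equation}\label{eq:U}
2U\le(\kappa+2\lambda)\delta.
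\end{equation}

\emph{Step 3: Completion and part 1.} Put $\eta=(\lambda-1+2T)/(1+\lambda w)$. The triple $\frac12(1+\eta,1-\eta,1)$ has excess $\frac12[(1+\lambda w)\eta-(\lambda-1)]=T$. Hence
\[
k_*=(u_*,v_*,z_*)\coloneqq\tfrac12(1+\eta,1-\eta,1)-(U,V,Z)
\]
has excess zero. Since $\Xi(0,c)\le\eta\le\Xi(\delta,c)$, conditions \eqref{eq:small} and \eqref{eq:U} give $2U\le\min\{\eta,1-\eta\}$. It follows that $0\le v_*\le z_*\le u_*$. So $\ip P{k_*}$ is minimized over $\cQ(c)$ at $P_b$, where it equals $\theta\max k_*$. Thus neither $k_*$ nor its mirror ever fails.

The columns $a_jk_j$ and $k_*$, together with their mirrors, sum to the all-one vector. They form a kernel in $\cM(\varepsilon,\delta,\cQ(c))$ whose rows $x$ and $x'$ are at distance $\eta$. Part 1 now follows from Step 2, with $\Delta\to0$ in \eqref{eq:T}.

\emph{Step 4: Part 2.} Let $N=2$. Then $\sigma=1$, case (D) does not occur, and the third entry of a triple plays no role. We distinguish three situations.

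If $U+V\le1$, we use the completion of Step 3. Zero excess means $(1-\lambda c)u_*=\lambda bv_*$, where $0\le1-\lambda c<\lambda b$. Together with $u_*+v_*=1-U-V\ge0$, this gives $0\le v_*\le u_*$. So the kernel is feasible, and by \eqref{eq:T} its coefficient is at least $\Xi(\delta,c)-\kappa\Delta$.

If $a_0>1$, the identity kernel is feasible by Step 1, and the value is one.

Otherwise, let $j\ge1$ be the first index at which the two entries of $\sum_{l\le j}a_lk_l$ add up to more than one. Discard the later columns, and lower $a_j$ until the entries add up to one. With their mirrors, these columns form a kernel. It is feasible, since we only decreased weights. Put $c'=1-t_j\in[c,\min\{1/2,\theta\}]$. The columns with index below $j$ are exactly those that Step 1 produces for $\cQ(c')$, and $k_j$ has excess zero with respect to $\cQ(c')$. By \eqref{eq:sum} and \eqref{eq:T} for $\cQ(c')$, the coefficient is at least $\Xi(\delta,c')-\kappa'\Delta$. Here $\kappa'$ is the constant for $\cQ(c')$, and the formulas in (A)--(C) show that $\kappa'\le\kappa$.

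Letting $\Delta\to0$ proves part 2.

\emph{Step 5: Part 3.} Let $c=0$. Any two rows of a feasible kernel form a feasible binary-input kernel, because deleting rows cannot increase a column maximum. Conversely, repeating a row of a feasible binary-input kernel gives a feasible kernel on $N$ symbols. By \eqref{eq:dob}, the value does not depend on $N$. For $N=2$ and $c=0$ we have $V=\beta(b)\le\delta$. By \eqref{eq:U}, the stated condition then implies $U+V\le1$, and the first situation of Step 4 gives the value $\Xi(\delta,0)$. \qed

\end{document}
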